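# A NORM-DIVERGENT TOTALLY RELAXED PROJECTION SCHEME FOR TWO QUADRATIC CONSTRAINTS IN A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The totally relaxed projection linearizes finitely many convex constraints and projects onto the intersection of the resulting half-spaces. Oyewole, Abass and Mewomo combine it with a Halpern anchor to obtain strong convergence. We determine how it behaves without the anchor in a separable infinite-dimensional Hilbert space. For one feasible convex quadratic constraint, its iterates converge in norm. We prove that two quadratic forms already produce every asymptotic behaviour permitted by the standard estimates: each weakly null sequence with convergent norms and square-summable increments is asymptotic to an orbit for two positive definite trace class forms. Consequently, for every summable sequence of anchor weights, the non-inertial scheme of Oyewole et al. diverges in norm on some problem with two quadratic constraints. For two $C^1$ convex constraints, one of them unbounded on a bounded set, the unanchored iterates can even converge weakly to an infeasible point. This is impossible for one constraint.

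*Key words and phrases.* Totally relaxed projection, subgradient projection, quadratic constraint, strong convergence, counterexample, equilibrium problem.

2020 *Mathematics Subject Classification.* Primary: 47J25. Secondary: 47H09, 90C25.

## 1. Introduction

Let $H$ be a real Hilbert space and let $h_1,\dots,h_m:H\to\mathbb R$ be continuous, convex and Gâteaux differentiable. Suppose that
$$C=\{x\in H: h_i(x)\le 0,\ i=1,\dots,m\}$$
is nonempty. The *totally relaxed projection* is the mapping
$$Tx=P_{C(x)}x,\qquad C(x)=\bigcap_{i=1}^m\{y: h_i(x)+\langle \nabla h_i(x),y-x\rangle\le0\}, \tag{1.1}$$
where $P_K$ denotes the metric projection onto $K$. Its fixed point set is $C$. For $m=1$ it is the subgradient projector (see [5, 16]), and in general it is a Newton step for the system of inequalities (see [17]).

In 2018, He et al. [9] used the sets $C(x)$ to solve variational inequalities. Oyewole et al. [14] extended their method to equilibrium and fixed point problems in Banach spaces. The equilibrium problem asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. In a Hilbert space, without inertia and with the identity as the fixed point mapping, their scheme is
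$$\begin{cases} z_n=P_{C(x_n)}(x_n-\beta_ng(x_n)),\\ y_n=P_{D_n}(x_n-\beta_ng(z_n)),\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.\end{cases} \tag{1.2}$$
Here $u,x_1\in C$, $g(x)\in\partial f(x,\cdot)(x)$ and $D_n=\{w:\langle w-z_n,x_n-\beta_ng(x_n)-z_n\rangle\le0\}$. The self-adaptive steps $\beta_n$ are positive and nonincreasing. We write the last line as it is used in the proofs of [14], since the weights are misprinted in formula (3.4) there.

Theorem 3.5 of [14] asserts strong convergence when $f$ is strongly pseudomonotone on $C$ and, among other conditions, $\sum\alpha_n=\infty$. The solution is then unique, so the anchor $u$ is not needed to select it. It is natural to ask whether the anchor can be removed, at least for simple constraints.

The simplest nonlinear constraints are quadratic forms $h_i(x)=\|B_ix\|^2$, which describe linear equations. Here the known results suggest norm convergence. Cyclic projections onto subspaces converge in norm by the theorems of von Neumann and Halperin [8]. The mapping $T$ is odd, and the iterates of odd averaged nonexpansive mappings converge in norm [1]. For one form, $T$ is a damped minimal error method, which also converges in norm (see [13] and Lemma 2.2).

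The known counterexamples are of a different kind. In 2004, Hundal [10] constructed a convex cone and a half-space for which alternating projections diverge in norm. Bauschke et al. [3] transferred this example to other methods, and Bauschke and Tung [4] recently gave alternating projection examples whose Cesàro means diverge as well. For subspaces, Paszkiewicz [15] and Kopecká and Müller [12] obtained divergence with five and three subspaces, respectively, by choosing an irregular order of projections.

In this paper, we show that the iterates of the single mapping $T$ can diverge in norm for two quadratic forms. Theorem 3.6 does more: it characterizes the orbits for two positive definite forms up to sequences tending to zero. In our examples each form alone defines $C=\{0\}$ and gives norm convergence, so convergence is destroyed by adding a redundant constraint. We also show that, for general differentiable constraints as allowed in [14], the step from one constraint to two can destroy weak convergence to a feasible point.

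Section 2 collects the known facts that we need. Section 3 contains the constructions. Section 4 applies them to (1.2) and to ergodic convergence, and Section 5 concludes.

## 2. Preliminaries

From now on $H$ is separable and infinite-dimensional. We write $\rightharpoonup$ for weak convergence and $t_+=\max\{t,0\}$. A *quadratic form* is a function $\langle Qx,x\rangle$ with $Q$ bounded, self-adjoint and positive semidefinite. It is *positive definite* if it vanishes only at $0$. A *convex quadratic function* is a quadratic form plus a continuous affine function.

We fix a relaxation parameter $\omega\in(0,2)$ and put
$$T_\omega=I+\omega(T-I),\qquad \kappa=1-\omega/2\in(0,1).$$
When the $h_i$ are quadratic forms, $T_\omega(tx)=tT_\omega x$ for all real $t$.

Given an orthonormal sequence $\{a_k\}_{k\ge0}$, we use the spherical curve underlying Hundal's example [10]:
$$\zeta(t)=\cos\frac{\pi(t-k)}2\,a_k+\sin\frac{\pi(t-k)}2\,a_{k+1},\qquad k\le t\le k+1. \tag{2.1}$$
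It is Lipschitz, and $\zeta(t)\rightharpoonup0$ as $t\to\infty$.

**Lemma 2.1** ([2, Chapters 4 and 5]). *Let $K_n\supset C$ be closed convex sets and let $x_{n+1}=x_n+\omega(P_{K_n}x_n-x_n)$. Then*
$$\|x_{n+1}-c\|^2\le\|x_n-c\|^2-\frac{2-\omega}{\omega}\|x_{n+1}-x_n\|^2,\qquad c\in C.$$
*If all weak cluster points of $\{x_n\}$ lie in $C$, the sequence converges weakly. If $C$ has an interior point, it converges in norm.*

The next lemma follows from a standard argument (see [11, 13]), which we include for comparison.

**Lemma 2.2.** *If $m=1$ and $h_1$ is a convex quadratic function, every orbit of $T_\omega$ converges in norm. The same holds for any finite number of quadratic forms if each step uses only the half-space of a constraint with the largest value.*

*Proof.* In the first statement, if $h_1$ takes a negative value, Lemma 2.1 applies. Otherwise $h_1$ is a translate of a quadratic form. It therefore suffices to prove the second statement.

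Put $h=\max_ih_i$ and $p_j=x_j-x_{j+1}$. Then $p_j=\lambda_jQ_{i(j)}x_j$ with $\lambda_j\ge0$ and $\lambda_jh(x_j)=2\|p_j\|^2/\omega$. Given $k<n$, let $l$ minimize $h(x_l)$ over $k\le l\le n$. The Cauchy–Schwarz inequality for $Q_{i(j)}$ gives $|\langle p_j,x_l\rangle|\le\lambda_jh(x_j)$ for $k\le j\le n$. Hence, for $r\in\{k,n\}$,
$$\|x_r-x_l\|^2\le \big|\|x_r\|^2-\|x_l\|^2\big|+\frac4\omega\sum_{j\ge k}\|p_j\|^2.$$
By Lemma 2.1 the right side tends to zero as $k\to\infty$. □

## 3. Main Result

The proof of Lemma 2.2 needs a point at which the constraint value is smallest. For two forms there need not be a point at which both values are smallest, and we exploit this. We first choose an orbit and then construct forms that generate it. Recovering symmetric operators from inner products is also a tool of performance estimation (see [6]).

Our orbit has the form
$$u_0,v_0,w_0,u_1,v_1,w_1,\dots.$$
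The first constraint will determine the step at $u_n$, both constraints the step at $v_n$, and the second constraint the step at $w_n$. Let $X$ be the set of these points, let $x^+$ be the successor of $x\in X$, and put
$$M(x,y)=\langle x-x^+,y\rangle,\qquad x,y\in X.$$

**Assumption 3.1.** The sequence is weakly null and has the following properties.

R1. No term lies in the closed span of the other terms, and each term is orthogonal to all but finitely many terms.

R2. $M(x,x^+)=\kappa M(x,x)$ for all $x\in X$.

R3. $M(u_n,u_k)=M(u_n,v_k)=M(w_n,v_k)=M(w_n,w_k)=0$ for $k\ne n$.

R4. $0<\kappa M(w_n,v_n)<M(w_n,w_n)$ for all $n$.

By R1 and R2, $M(x,x)=\|x-x^+\|^2/(1-\kappa)>0$.

**Lemma 3.2.** *Let $h_i(x)=\langle Q_ix,x\rangle$, $i=1,2$, be quadratic forms. Suppose that $x-x^+=\lambda_1Q_1x+\lambda_2Q_2x$ with $\lambda_i\ge0$, and that*
$$\langle Q_ix,x^+\rangle\le\kappa\langle Q_ix,x\rangle,\qquad i=1,2,$$
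*with equality when $\lambda_i>0$. Then $x^+=T_\omega x$.*

*Proof.* We have $C(x)=\{y:\langle Q_ix,y\rangle\le h_i(x)/2,\ i=1,2\}$. The point $y=x-(x-x^+)/\omega$ satisfies these inequalities, with equality when $\lambda_i>0$. Thus $x-y$ is normal to $C(x)$ at $y$, and $y=Tx$. □

The following lemma uses the idea of describing incomparability by two linear orders, due to Dushnik and Miller [7].

**Lemma 3.3.** *Consider a graph on $\mathbb N$ in which every vertex has finite degree. There are two enumerations of $\mathbb N$ in which any two adjacent vertices appear in opposite orders.*

*Proof.* Partition $\mathbb N$ into consecutive nonempty finite intervals $I_0,I_1,\dots$ so that all neighbours of $I_0\cup\dots\cup I_k$ lie in $I_0\cup\dots\cup I_{k+1}$. Adjacent vertices then lie in the same interval or in consecutive intervals. For the first enumeration, list $I_1,I_0,I_3,I_2,\dots$, each in increasing order. For the second, list $I_0,I_2,I_1,I_4,I_3,\dots$, each in decreasing order. □

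**Lemma 3.4.** *A sequence satisfying Assumption 3.1 is an orbit of $T_\omega$ for two positive definite forms whose operators are of trace class.*

*Proof.* Let $H_0$ be the closed span of $X$. By R1 there are vectors $x^*\in H_0$, $x\in X$, with $\langle x^*,x\rangle=1$ and $\langle x^*,y\rangle=0$ for $y\in X\setminus\{x\}$. Also, every row and column of $M$ has finitely many nonzero entries.

Call $n\ne k$ adjacent if $M(v_n,v_k)\ne0$ or $M(v_k,v_n)\ne0$, and apply Lemma 3.3. We shall choose positive *scales* $s_n,s_n',t_n,t_n'$. The $s_n$ will at least halve at each step of the first enumeration, and the $t_n$ at each step of the second.

**Step 1. Two symmetric matrices.** Put $m_n=M(v_n,v_n)$ and define multipliers by
$$\lambda(u_n)=\frac{2M(u_n,u_n)}{m_ns_n},\qquad \lambda(v_n)=\frac1{s_n},\qquad \lambda(w_n)=0,$$
$$\mu(u_n)=0,\qquad \mu(v_n)=\frac1{t_n},\qquad \mu(w_n)=\frac{2M(w_n,v_n)}{\kappa m_nt_n}.$$
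We construct symmetric matrices $A,B$, indexed by $X$, such that
$$\lambda(x)A(x,y)+\mu(x)B(x,y)=M(x,y),\qquad x,y\in X. \tag{3.1}$$

First set
$$A(u_n,y)=\frac{M(u_n,y)}{\lambda(u_n)},\qquad B(w_n,y)=\frac{M(w_n,y)}{\mu(w_n)}.$$
This is consistent with symmetry by R3, and it gives (3.1) for $x=u_n$ and $x=w_n$. In particular,
$$A(u_n,v_n)=\tfrac12\kappa m_ns_n,\qquad B(v_n,w_n)=\tfrac12\kappa m_nt_n,$$
while $A(u_k,v_n)=B(v_n,w_k)=0$ for $k\ne n$.

Next set $A(v_n,v_n)=m_ns_n/2$, $B(v_n,v_n)=m_nt_n/2$ and
$$A(v_n,w_k)=s_n\big(M(v_n,w_k)-\tfrac12\kappa m_n\mathbf 1_{k=n}\big),$$
$$B(v_n,u_k)=t_n\big(M(v_n,u_k)-\tfrac12\kappa m_n\mathbf 1_{k=n}\big).$$
Only the equations (3.1) for $(v_n,v_k)$ with $n\ne k$ remain. If $n,k$ are not adjacent, put $A(v_n,v_k)=B(v_n,v_k)=0$. If they are adjacent, we may label them so that $s_k\le s_n/2$ and $t_n\le t_k/2$. The equations for $(v_n,v_k)$ and $(v_k,v_n)$ then have the solution
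$$A(v_n,v_k)=\frac{t_kM(v_k,v_n)-t_nM(v_n,v_k)}{t_k/s_k-t_n/s_n},\qquad B(v_n,v_k)=\frac{s_nM(v_n,v_k)-s_kM(v_k,v_n)}{s_n/t_n-s_k/t_k}.$$
With $L_{nk}=\frac43\big(|M(v_n,v_k)|+|M(v_k,v_n)|\big)$, it follows that
$$|A(v_n,v_k)|\le L_{nk}\min\{s_n,s_k\},\qquad |B(v_n,v_k)|\le L_{nk}\min\{t_n,t_k\}. \tag{3.2}$$

Finally put $A(w_n,w_n)=s_n'$ and $B(u_n,u_n)=t_n'$, and put $A(w_n,w_k)=B(u_n,u_k)=0$ for $k\ne n$. These entries do not affect (3.1). From R2 and the definitions,
$$A(x,x^+)=\kappa A(x,x)\ \text{ if }\lambda(x)>0,\qquad B(x,x^+)=\kappa B(x,x)\ \text{ if }\mu(x)>0. \tag{3.3}$$

**Step 2. Choice of the scales.** For $A$, partition $X$ into pairs $\{u_n,v_n\}$ of scale $s_n$ and singletons $\{w_n\}$ of scale $s_n'$. For $B$, use pairs $\{v_n,w_n\}$ of scale $t_n$ and singletons $\{u_n\}$ of scale $t_n'$. The diagonal blocks of the pairs are
$$\frac{m_ns_n}2\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix}\quad\text{and}\quad \frac{m_nt_n}2\begin{pmatrix}1&\kappa\\ \kappa&\kappa M(w_n,w_n)/M(w_n,v_n)\end{pmatrix}.$$
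Both are positive definite, the second by R4.

In either matrix, an entry joining a singleton to a pair is a fixed multiple of the scale of the pair. For each pair, only finitely many of these multiples are nonzero. List the pairs in the first enumeration for $A$ and in the second for $B$. Immediately before the pair with index $n$, insert every singleton not yet listed that has index $n$ or is joined to this pair by a nonzero entry. Each matrix now has a list of all its groups.

Consider the list $G_1,G_2,\dots$ for $A$. Let $\varepsilon_k$ be the scale of $G_k$, and let $A_{jk}$ be the block indexed by $G_j\times G_k$. Suppose that the scales at least halve along both lists. By (3.2) and the placement of the singletons, there are constants $c_k,\nu_k>0$, independent of all the scales, such that
$$A_{kk}\succeq\nu_k\varepsilon_kI,\qquad \|A_{jk}\|\le c_k\varepsilon_k\quad(j\le k).$$
Choose the $\varepsilon_k$ successively, each at most half the preceding one, and so small that
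$$c_k\varepsilon_k\le\min\big\{\kappa\varepsilon_j,\ 2^{-j-k}\sqrt{\nu_j\varepsilon_j\nu_k\varepsilon_k}\big\}\quad(j<k), \tag{3.4}$$
$$c_k\varepsilon_k\Big(\sum_{x\in G_1\cup\dots\cup G_k}\|x^*\|\Big)^2\le2^{-k}. \tag{3.5}$$
This is possible because $\varepsilon_k=o(\sqrt{\varepsilon_k})$ as $\varepsilon_k\to0$. Choose the scales for $B$ in the same way. The two choices do not depend on each other.

The first bound in (3.4) gives
$$A(w_n,u_{n+1})\le\kappa A(w_n,w_n),\qquad B(u_n,v_n)\le\kappa B(u_n,u_n). \tag{3.6}$$
For a finitely supported vector $\xi$ with blocks $\xi_k$, the second bound and the Cauchy–Schwarz inequality give
$$\xi^{\mathsf T}A\xi\ge\sum_k\nu_k\varepsilon_k|\xi_k|^2-\Big(\sum_k2^{-k}\sqrt{\nu_k\varepsilon_k}\,|\xi_k|\Big)^2\ge\frac23\sum_k\nu_k\varepsilon_k|\xi_k|^2. \tag{3.7}$$
The corresponding estimate holds for $B$.

**Step 3. The operators.** For $z\in H_0$ define
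$$Q_1z=\sum_{x,y\in X}A(x,y)\langle x^*,z\rangle y^*,\qquad Q_2z=\sum_{x,y\in X}B(x,y)\langle x^*,z\rangle y^*.$$
By (3.5), both series converge in trace norm. The operators are self-adjoint, and they are positive semidefinite by (3.7). For $x,y\in X$ we have $\langle Q_1x,y\rangle=A(x,y)$ and $\langle Q_2x,y\rangle=B(x,y)$. Taking inner products with the elements of $X$ and using (3.1), we obtain
$$x-x^+=\sum_{y\in X}M(x,y)y^*=\lambda(x)Q_1x+\mu(x)Q_2x. \tag{3.8}$$

Suppose that $z\in H_0$ and $\langle Q_iz,z\rangle=0$ for $i=1$ or $i=2$. Passing to the limit in (3.7), or in its analogue for $B$, shows that $\langle y^*,z\rangle=0$ for all $y\in X$. By (3.8), $\langle x,z\rangle$ is constant along the sequence. The sequence is weakly null, so this constant is zero and $z=0$. Thus both forms are positive definite on $H_0$.

Extend $Q_1,Q_2$ by any positive definite trace class operator on $H_0^\perp$. Lemma 3.2, together with (3.3), (3.6) and (3.8), gives $x^+=T_\omega x$ for all $x\in X$. □

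It remains to find sequences satisfying Assumption 3.1. Call a sequence $\{y_n\}$ *admissible* if
$$y_n\rightharpoonup0,\qquad \lim_{n\to\infty}\|y_n\|\text{ exists},\qquad \sum_n\|y_{n+1}-y_n\|^2<\infty.$$

**Lemma 3.5.** *Let $\{y_n\}$ be admissible with $\|y_n\|\to1$, and let $\varepsilon>0$. There are unit vectors $z_n$ such that:*

(i) *$\|z_n-y_n\|\to0$ and $\sum\|z_{n+1}-z_n\|^2<\varepsilon$;*

(ii) *each $z_n$ is orthogonal to all but finitely many $z_k$;*

(iii) *$\{z_n:n\ge0\}^\perp$ is infinite-dimensional.*

*Proof.* Fix an orthonormal basis, and let $\Pi_k$ be the projection onto its first $k$ vectors. Choose $n_1<n_2<\cdots$ with $\|\Pi_ky_n\|\le2^{-k}$ for $n\ge n_k$. For $n_k\le n<n_{k+1}$, replace $y_n$ by $(I-\Pi_k)y_n$. The increment ending at $n_k$ grows by at most $2^{-k}$, and no other increment grows. Then cut off the tail of the $n$th vector with error at most $2^{-n}$. We obtain vectors $y_n'$ with square-summable increments, with $y_n'-y_n\to0$, and with finite supports that move to infinity.

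Each basis index lies in finitely many of these supports. We can therefore mark infinitely many indices so that each support contains at most one of them. Split the marked indices into consecutive blocks of sizes $1,2,3,\dots$. Let $Y$ be the closed span of the sums of the basis vectors in each block. If the support of $y_n'$ meets the block of size $k$, then $\|P_Yy_n'\|\le\|y_n'\|/\sqrt k$. Hence $P_Yy_n'\to0$.

The vectors $y_n'-P_Yy_n'$ lie in $Y^\perp$. They still have square-summable increments and finite supports that move to infinity. Normalize them for $n\ge n_0$ to obtain $z_n$, and put $z_n=z_{n_0}$ for $n<n_0$. For large $n_0$, all three properties hold. □

**Theorem 3.6.** *Let $H$ be a separable infinite-dimensional real Hilbert space and let $\omega\in(0,2)$.*

(a) *If the constraints are positive definite quadratic forms, every orbit of $T_\omega$ is admissible.*

(b) *For every admissible sequence $\{y_n\}$ there are two positive definite quadratic forms with trace class operators, and a point $x_0\in H$, such that*
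$$\lim_{n\to\infty}\|T_\omega^nx_0-y_n\|=0.$$

*In particular, there is such an orbit with no norm-convergent subsequence.*

*Proof.* (a) Let $\{x_n\}$ be an orbit. By Lemma 2.1 its norms converge and its increments are square-summable. Since $Tx_n\in C(x_n)$,
$$h_1(x_n)\le2\|Q_1x_n\|\,\|x_n-Tx_n\|\to0.$$
Weak lower semicontinuity shows that $0$ is the only weak cluster point.

(b) If $\|y_n\|\to0$, take $x_0=0$. Otherwise, by homogeneity, assume that $\|y_n\|\to1$. Apply Lemma 3.5 to the admissible sequence $\{y_{3n}\}$. Choose orthonormal vectors $e_n^1,e_n^2,e_n^3,e_n^4$, $n\ge0$, orthogonal to every $z_k$. Let $\delta_n=2^{-n}\delta$ with $\delta>0$, and define $a,b>0$ by
$$a=\kappa(a+2),\qquad b-\tfrac14=\kappa(a^2+b+1). \tag{3.9}$$
Put
$$\begin{aligned}
\tilde u_n&=z_n+\delta_n\big(e_n^1+ae_n^2+(b+1)e_n^3\big),\\
\tilde v_n&=z_n+\delta_n\big(e_n^1+be_n^3+\tfrac12e_{n+1}^4\big),\\
\tilde w_n&=\tilde u_{n+1}+\delta_{n+1}\big(e_{n+1}^2+e_{n+1}^4\big).
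\end{aligned}$$

Let $\tau_n=\|z_{n+1}-z_n\|^2+\delta_n^2$. Each of $\|\tilde v_n\|^2$, $\|\tilde w_n\|^2$ and $\langle\tilde v_n,\tilde w_n\rangle$ equals $1+O(\tau_n)$, with constants depending only on $\kappa$. Hence the coefficients of the polynomial
$$\rho\longmapsto\langle\tilde v_n-\rho\tilde w_n,\ \rho\tilde w_n-\kappa\tilde v_n\rangle$$
differ by $O(\tau_n)$ from those of $(1-\rho)(\rho-\kappa)$, which has a simple root at $1$. For small $\varepsilon$ and $\delta$, it therefore has a root $\rho_n=1+O(\tau_n)$ with $\rho_n>1/2$. Since $\sum\tau_n<\infty$, there are $r_n>0$ with $r_{n+1}=\rho_nr_n$ and $r_n\to1$. Set
$$x_{3n}=u_n=r_n\tilde u_n,\qquad x_{3n+1}=v_n=r_n\tilde v_n,\qquad x_{3n+2}=w_n=r_{n+1}\tilde w_n.$$
As $y_{n+1}-y_n\to0$, we have $x_n-y_n\to0$, and so $x_n\rightharpoonup0$. We verify R1–R4.

The coordinates $e_n^1,e_n^2,e_n^3$ occur only in $u_n$, $v_n$ and, for $n\ge1$, $w_{n-1}$. Their coefficients there are positive multiples of the linearly independent triples
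$$(1,a,b+1),\qquad(1,0,b),\qquad(1,a+1,b+1).$$
Together with Lemma 3.5(ii), this proves R1.

The choice of $\rho_n$ gives R2 at $v_n$. The other two steps are
$$u_n-v_n=r_n\delta_n\big(ae_n^2+e_n^3-\tfrac12e_{n+1}^4\big),\qquad w_n-u_{n+1}=r_{n+1}\delta_{n+1}\big(e_{n+1}^2+e_{n+1}^4\big).$$
These formulas give R3, and also
$$\begin{aligned}
M(u_n,u_n)&=r_n^2\delta_n^2(a^2+b+1),& M(u_n,v_n)&=r_n^2\delta_n^2(b-\tfrac14),\\
M(w_n,w_n)&=r_{n+1}^2\delta_{n+1}^2(a+2),& M(w_n,u_{n+1})&=r_{n+1}^2\delta_{n+1}^2a.
\end{aligned}$$
Thus (3.9) gives R2 at $u_n$ and $w_n$. Finally, $M(w_n,v_n)=r_nr_{n+1}\delta_{n+1}^2$, so R4 follows from $\rho_n(a+2)>1>\kappa$. Lemma 3.4 now proves (b).

For the last assertion take $y_n=\zeta(\log(n+1))$, which is admissible and consists of unit vectors. □

In [14] the constraints are not assumed to be bounded on bounded sets. In this generality, one and two constraints differ even for weak convergence.

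**Theorem 3.7.** (a) *If $m=1$, every orbit of $T_\omega$ converges weakly to a point of $C$.*

(b) *There are $C^1$ convex functions $h_1,h_2$ on $H$, with $C=\{0\}$ and $h_2$ unbounded on a bounded set, such that an orbit of $T$ converges weakly to a unit vector.*

*Proof.* (a) Write $h=h_1$. We may assume that $0\in C$ and that $h(x_n)>0$ for all $n$. With $g_n=\nabla h(x_n)$ and $\lambda_n=h(x_n)/\|g_n\|^2$, we have $x_{n+1}=x_n-\omega\lambda_ng_n$. Convexity gives $\langle g_n,x_n\rangle\ge h(x_n)$, so
$$\|x_n\|^2-\|x_{n+1}\|^2\ge\omega(2-\omega)\lambda_n\langle g_n,x_n\rangle.$$
Thus $\sum\lambda_nh(x_n)\le\sum\lambda_n\langle g_n,x_n\rangle<\infty$.

Choose $\delta>0$ with $h\le1$ on the ball of radius $\delta$ about $0$. The subgradient inequality yields $\delta\|g_n\|\le1+\langle g_n,x_n\rangle$. For $\varepsilon>0$ let $N_\varepsilon=\{n:h(x_n)\ge\varepsilon\}$. Then $\sum_{n\in N_\varepsilon}\lambda_n<\infty$, and therefore
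$$\sum_{n\in N_\varepsilon}\|x_{n+1}-x_n\|<\infty. \tag{3.10}$$

If $N_\varepsilon$ contained all large $n$, the orbit would converge in norm. Its gradients would be bounded, and $h(x_n)=\|g_n\|\|x_{n+1}-x_n\|/\omega$ would tend to zero, a contradiction. So we can follow the orbit from any $x_n$ to the next index outside $N_\varepsilon$. By (3.10), the distance from $x_n$ to $\{h\le\varepsilon\}$ tends to zero. Since $\varepsilon$ is arbitrary, all weak cluster points lie in $C$, and Lemma 2.1 applies.

(b) Take an orthonormal system consisting of $e$, $\{a_k\}$ and $\{d_n\}$, and let $\zeta$ be the curve (2.1). Divide each $[k,k+1]$ into $2^{k+1}$ equal parts, with division points $0=t_0<t_1<\cdots$. Let $y_0=\zeta(0)$, and let $y_{n+1}$ be the orthogonal projection of $y_n$ onto $\mathbb R\zeta(t_{n+1})$. The successive angles are at most $\pi/4$ and square-summable. Hence $\|y_n\|$ decreases to a positive limit, and $y_n\rightharpoonup0$.

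The vector $y_n-y_{n+1}$ is a negative multiple of the left derivative $\zeta'_-(t_{n+1})$. By (2.1), $\langle\zeta'_-(t),\zeta(s)\rangle\ge0$ for $s\ge t$. Thus $\langle y_n-y_{n+1},y_k\rangle\le0$ for $k>n$, with equality for $k=n+1$. Summing these inequalities when $k<n$, and comparing norms when $k\ge n$, we get
$$\langle y_k,y_n\rangle\le\|y_n\|^2\quad\text{for all }k,n. \tag{3.11}$$

Put
$$x_n=y_n+(1+2^{-n})e+2^{-n-1}d_n,\qquad p_n=x_n-x_{n+1},\qquad \ell_n(x)=\langle p_n,x-x_{n+1}\rangle.$$
Then $x_n\rightharpoonup e$, $\ell_n(x_n)=\|p_n\|^2$ and $\ell_n(x_{n+1})=0$. If $x=0$, or $x=x_k$ with $k\ge n+2$, then
$$\ell_n(x)\le-2^{-n-1}2^{-n-2}+4^{-n-2}=-4^{-n-2}. \tag{3.12}$$

Choose successively $\varepsilon_k\in(0,2^{-k}]$ so that $\varepsilon_k\ell_k(x_n)\le c_n/4$ for $n<k$, where $c_n=\varepsilon_n\|p_n\|^2$. Then choose $\eta_k>0$ with $\eta_k\le4^{-k-2}\varepsilon_k$ and $\eta_k\le c_n/4$ for $n\le k+1$. Define
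$$h_1(x)=\max\Big\{\sum_k\big[\lambda_k(\varepsilon_k\ell_k(x)+\eta_k)-\eta_k\lambda_k^2\big]:\ \lambda_k\ge0,\ \sum_k\lambda_k\le1\Big\}.$$
The set of multipliers is compact in the product topology. The objective is jointly continuous, and it is strictly concave in $\lambda$. So the maximizer $\lambda(x)$ is unique and continuous in $x$. The convex function $h_1$ has the continuous subgradient selection $\sum_k\lambda_k(x)\varepsilon_kp_k$, and is therefore $C^1$. By (3.12), $h_1(0)=0$.

Let $x=x_n$, and let $\lambda$ be the $n$th unit vector. The $n$th partial derivative of the objective is $c_n-\eta_n\ge3c_n/4$. Every other partial derivative is $\varepsilon_k\ell_k(x_n)+\eta_k\le c_n/2$. This $\lambda$ is therefore the maximizer, so $h_1(x_n)=c_n$ and $\nabla h_1(x_n)=\varepsilon_np_n$. The first half-space in (1.1) is $\{\ell_n\le0\}$, and the projection of $x_n$ onto it is $x_{n+1}$.

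Now let $\varphi_n=y_n/\|y_n\|^2+d_n$ and
$$h_2(x)=\|x\|^2+\sum_n4^{n+1}\|x_n\|^2\big(\langle\varphi_n,x\rangle-1\big)_+^2.$$
The $\varphi_n$ are bounded and weakly null, so the sum is locally finite. Thus $h_2$ is convex and $C^1$. It vanishes only at $0$ and is unbounded on $\{2d_n\}$. We have $\langle\varphi_n,x_n\rangle=1+2^{-n-1}$, while (3.11) gives $\langle\varphi_n,x_k\rangle\le1$ for $k\ne n$. Also $\langle x_n,p_n\rangle>0$ by (3.12). Consequently,
$$\langle\nabla h_2(x_n),p_n\rangle=2\langle x_n,p_n\rangle+2^{n+2}\|x_n\|^2\langle\varphi_n,p_n\rangle\ge2\|x_n\|^2=h_2(x_n).$$
So $x_{n+1}$ lies in the second half-space as well, and $Tx_n=x_{n+1}$. □

## 4. Applications

**4.1. Equilibrium Problem.** Scheme (1.2) starts at a feasible point. We arrange that its first step leads to one of the orbits above.

**Theorem 4.1.** *Let $\{\alpha_n\}\subset[0,1)$ be summable and let $\beta_1\in(0,1)$. On $E=H\times\mathbb R$ there are two quadratic forms, a Lipschitz mapping $g$ and points $u,x_1\in C$ such that:*

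(i) *$f(p,q)=\langle g(p),q-p\rangle$ is strongly monotone on $C$, and $0$ is the unique equilibrium;*

(ii) *the sequence (1.2) has square-summable increments but no norm-convergent subsequence.*

*If $\alpha_n\equiv0$ and two $C^1$ convex constraints are allowed, then (i) can hold while (1.2) converges weakly to an infeasible point.*

*Proof.* By Theorem 3.6 and Lemma 2.1, there are two forms and a point $\bar x\in H$ with $T^n\bar x\rightharpoonup0$ and $\|T^n\bar x\|\downarrow1$. Regard the forms as functions on $E$, so that $C=\{0\}\times\mathbb R$. Put $\pi_n=\prod_{k=1}^n(1-\alpha_k)$ and $c=\lim\pi_n>0$. Define the Lipschitz mapping
$$g(x,s)=\Big(-\beta_1^{-2}\min\{|1-s|,1\}\big(1-\|x\|/c\big)_+\bar x,\ s\Big).$$
On $C$ we have $f((0,s),(0,t))=s(t-s)$, which proves (i).

Take $u=0$ and $x_1=(0,1)$. Then $C(x_1)=D_1=E$, $z_1=(0,1-\beta_1)$ and $y_1=(\bar x,1-\beta_1+\beta_1^2)$. If $x_n=(x,s)$ with $\|x\|,\|Tx\|\ge c$, then $z_n=(Tx,(1-\beta_n)s)$. The normal of $D_n$ is $(x-Tx,0)$, and hence $y_n=(Tx,(1-\beta_n+\beta_n^2)s)$. By induction and homogeneity,
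$$x_{n+1}=(\pi_nT^{n-1}\bar x,\ s_{n+1}),$$
where $\{s_n\}$ is positive and decreasing. The first component is weakly null with norm at least $c$, and both components have square-summable increments. This proves (ii).

For the last assertion use the orbit of Theorem 3.7(b), with $c=1$. Both constraints and their gradients vanish at $0$, and all points of the orbit have norm at least $1$. The same calculation applies with $\pi_n=1$. □

The quadratic example satisfies assumptions A1–A4, B1 and B4 of [14], as well as $\alpha_n\to0$. For the non-inertial scheme, the requirement $\sum\alpha_n=\infty$ therefore cannot be weakened to admit any summable sequence.

**4.2. Fixed Point Problem.** Averaging the iterates does not restore norm convergence to a fixed point of $T$. The next result gives, for two quadratic forms, the phenomenon found in [4] for alternating projections onto convex sets.

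**Corollary 4.2.** *For every $\omega\in(0,2)$ there are two positive definite quadratic forms and an orbit of $T_\omega$ whose Cesàro means have no norm-convergent subsequence.*

*Proof.* Apply Theorem 3.6 to $y_n=\zeta(\log\log(n+3))$. For each $\varepsilon\in(0,1)$, we have $\|y_k-y_n\|\to0$ uniformly for $\varepsilon n\le k\le n$. The $n$th Cesàro mean of the orbit therefore differs from $y_n$ by a vector tending to zero. The means are weakly null, and their norms tend to $1$. □

## 5. Conclusion

We characterized, up to sequences tending to zero, the orbits of the totally relaxed projection for two positive definite quadratic forms in a separable infinite-dimensional Hilbert space. Two is the least number of constraints at which norm convergence fails for convex quadratic functions. It is also the least number at which weak convergence to a feasible point fails for general differentiable convex functions. Our examples use specially chosen starting points and no inertia. We do not know whether divergence can occur for an open set of starting points, or whether it can occur when the two half-spaces are used alternately.
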